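# The Exact Minimax Error of Adaptive Sensing for Detecting Positive Signals with Arbitrary Support Structure

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine exactly how well adaptive coordinate-wise sensing can detect a structured signal in Gaussian noise. The nonzero entries are at least a known $\mu>0$, the support belongs to an arbitrary known class, the total sensing energy is at most $m$, and the number of looks is unrestricted. For every class, dimension, energy and false-alarm level, we give the minimax miss probability as an explicit integral. It depends only on $\mu^2m$ and on the fractional transversal number of the class. A cumulative-sum procedure with random restarts attains it in the limit of many looks. The converse relaxes the problem of controlling the full posterior to a two-dimensional control problem, which we solve exactly.**

## I. Introduction

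A signal to be detected is often known to occupy a set of some particular shape, such as an interval of a spectrum, a block of a data matrix, or a route through a network. Let $\mathcal C$ be the class of possible supports. If every location is measured once, the data are

$$Y_i=\mu\,\mathbf 1\{i\in S\}+Z_i,\qquad i=1,\dots,n,$$

with independent standard Gaussian $Z_i$, and one must decide whether $S=\emptyset$ or $S\in\mathcal C$. For unstructured sparse signals the large-sample threshold is known [1], [2]. For general classes the difficulty depends delicately on how the supports overlap [3].

Haupt, Castro and Nowak [4], [5] showed that much weaker sparse signals can be detected if the same energy is spent over several looks, each guided by the earlier ones. This raises the question of what the best use of the energy is, and what error it leaves. Castro [6] found the required amplitude for symmetric classes up to a slowly growing factor, and observed that his bounds do not depend on the structure of the class.

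We answer the question exactly and for every class, for positive signals with a known amplitude bound and no limit on the number of looks. To describe the answer, imagine that we may inspect a single location without noise. The best chance of hitting the support that can be guaranteed is

$$\epsilon(\mathcal C)=\max_w\min_{S\in\mathcal C}w(S)=\min_\nu\max_i\ \nu\{S:i\in S\}.\tag{1}$$

Here $w$ ranges over distributions on $\{1,\dots,n\}$, $\nu$ ranges over distributions on $\mathcal C$, and the second equality is the minimax theorem. The reciprocal $1/\epsilon(\mathcal C)$ is the fractional transversal number of $\mathcal C$. Our main theorem says that this number and the total signal-to-noise ratio determine the whole minimax error curve of the noisy adaptive problem. There is no remainder term, and no sparsity or symmetry assumption.

The difficulty lies in the converse. When supports overlap, a measurement at one location can make other locations more or less promising in complicated ways. The posterior has $|\mathcal C|-1$ degrees of freedom, and a least favorable prior need not cover the locations evenly. We show that two functionals of the data suffice to bound every strategy, and that the bound is attained.

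Section II sets out the models and Section III reviews earlier work. Section IV describes the procedure, Section V states the results, and Section VI discusses their scope. All proofs are in the Appendix.

## II. Signal and Observation Models

Let $\mathcal C$ be any nonempty family of nonempty subsets of $\{1,\dots,n\}$, and let $\mu>0$. Both are known. The null hypothesis is $x=0$. We consider two alternatives:

- $\mathcal X=\{\mu\mathbf 1_S:S\in\mathcal C\}$.
- $\mathcal X^+$, the larger set of all $x$ whose entries lie in $\{0\}\cup[\mu,\infty)$ and whose support contains a member of $\mathcal C$.

We use the observation model of [4]. Look $j=1,2,\dots$ returns

$$Y^{(j)}=\phi^{(j)}\cdot x+Z^{(j)},\qquad\text{subject to}\quad\sum_j\|\phi^{(j)}\|_2^2\le m.\tag{2}$$

The product is entrywise and the $Z^{(j)}$ are independent standard Gaussian vectors. The nonnegative vector $\phi^{(j)}$ may depend on earlier looks and on external randomness. The energy constraint must hold on every run. The case $m=n$ is the one studied in [4]. Throughout we write

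$$t=\mu^2m.$$

A *procedure* is a sensing strategy followed by a test. It has level $\alpha$ if it rejects with probability at most $\alpha$ when $x=0$. The *minimax miss probability* is the infimum, over procedures of level $\alpha$, of the worst-case probability of failing to reject under the alternative. The *minimax risk* is the infimum, over all procedures, of the false-alarm probability plus the worst-case miss probability.

## III. Known Limits of Detection from Adaptive Observations

In [4], each entry is nonzero independently with probability $n^{-\beta}$, where $1/2<\beta<1$. About $\log\log n$ looks are shown to detect amplitudes of order $(\log\log n)^{(1+\delta)/2}$, for any $\delta>0$. Distilled sensing [5] lowers the amplitude to a constant. Castro [6, Theorem 3.1 and Proposition 3.3] proved the following.

*Theorem 3.1 ([6]): Suppose that all members of $\mathcal C$ have size $s$ and that every location lies in the same number of them. Then the minimax risk over $\mathcal X$ is at least $\frac12e^{-st/(2n)}$. It tends to zero as $n\to\infty$ if $s>\log\log\log n$ and $st/n>32\log\log\log n$.*

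The max-min problem (1) already appears in Castro's proof, where it bounds a Kullback–Leibler divergence. Sampling from a max-min distribution goes back to Chernoff [7].

Sharper results exist for a single anomalous location. Kartik, Nayyar and Mitra [8] treat fixed-horizon detection with general observation laws. For homogeneous systems their upper and lower bounds on the logarithm of the miss probability agree to second order. They split the log-likelihood ratio into a random walk and a divergence between prior and posterior, and their converse uses the nonnegativity of that divergence. We start from the same decomposition, but use the divergence as a state variable that limits how informative the next measurement can be.

Exactly optimal strategies are known for the different task of locating one target that is certainly present [9], [10]. See also [11], [12] on optimal scanning. We know of no earlier exact solution of the detection problem for general classes of supports.

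## IV. Adaptive Sensing with Random Restarts

The procedure draws a location from a distribution $w$. It measures that location for as long as the log-likelihood ratio accumulated during the visit stays positive, and then draws again. This is Page's cumulative-sum recursion [13], which Lai, Poor, Xin and Georgiadis [14] used to search an infinite supply of independent sequences. What is new here is its exact optimality for the problem of Section II.

**Algorithm 1: Sensing with Random Restarts.**

**Input:** A distribution $w$, amplitude $\mu$, energy $m$ and number of looks $k$.

**Initialize:** $R_0=M_0=0$ and $\Delta=t/k$.

**For** $j=1,\dots,k$:

1. If $R_{j-1}=0$, draw a location $I\sim w$ independently of the past. Otherwise keep the current $I$.
2. Take a look with energy $m/k$ on location $I$ alone. Set $\xi_j=\sqrt\Delta\,Y^{(j)}_I-\Delta/2$.
3. Set $R_j=\max\{R_{j-1}+\xi_j,0\}$ and $M_j=M_{j-1}+\max\{-R_{j-1}-\xi_j,0\}$.

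**Output:** $(R_k,M_k)$.

Thus $R_k$ is the evidence in favor of the current location, and $M_k$ is the total evidence against the abandoned ones.

To describe the limit $k\to\infty$, let $W_s=B_s-s/2$, where $B$ is a standard Brownian motion. Put

$$M=-\min_{s\le t}W_s,\qquad R=W_t+M,\qquad U=R+M.$$

By the reflection principle and Girsanov's theorem, $(R,M)$ has density

$$\frac{2(r+b)}{\sqrt{2\pi t^3}}\exp\Big(-\frac{(r+b)^2}{2t}-\frac{r-b}2-\frac t8\Big),\qquad r,b>0.\tag{3}$$

For $\epsilon\in(0,1]$ define

$$g(r)=1-\epsilon+\epsilon e^r,\qquad\Lambda_\epsilon=e^{-\epsilon M}g(R).$$

The law of $\Lambda_\epsilon$ is continuous. For $\alpha\in(0,1)$, choose $K_\alpha$ with $\Pr(\Lambda_\epsilon>K_\alpha)=\alpha$, and set

$$q_{\epsilon,t}(\alpha)=\mathbb E\big[\Lambda_\epsilon\mathbf 1\{\Lambda_\epsilon\le K_\alpha\}\big].\tag{4}$$

We apply one of two tests to the output. The *likelihood test* rejects when $e^{-\epsilon M_k}g(R_k)>K_\alpha$. The *conditional test*, which does not use $\epsilon$, rejects when

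$$\frac{e^{M_k}-1}{e^{R_k+M_k}-1}\le\alpha.$$

## V. Main Results

*Theorem 5.1: In the model of Section II, let $n$, $\mathcal C$, $\mu>0$, $m>0$ and $\alpha\in(0,1)$ be arbitrary, and put $\epsilon=\epsilon(\mathcal C)$. Over either $\mathcal X$ or $\mathcal X^+$, the minimax miss probability at level $\alpha$ equals $q_{\epsilon,t}(\alpha)$, and the minimax risk equals $\mathbb E\min\{1,\Lambda_\epsilon\}$.*

The theorem has two halves. The converse holds for every prior with small marginals, whatever the dependence between locations.

*Theorem 5.2: Let $\epsilon\in(0,1]$, and let $\nu$ be a distribution on the subsets of $\{1,\dots,n\}$ with $\nu\{S:i\in S\}\le\epsilon$ for every $i$. If $x=\mu\mathbf 1_S$ with $S\sim\nu$, then every procedure of level $\alpha$ has average miss probability at least $q_{\epsilon,t}(\alpha)$.*

Algorithm 1 meets this bound.

*Theorem 5.3: Fix $w$, $\mu$, $m$, $\alpha$ and $\epsilon\in(0,1]$, and let $k\to\infty$. The false-alarm probabilities of both tests tend to $\alpha$. Uniformly over all $x$ with entries in $\{0\}\cup[\mu,\infty)$ and $w(\operatorname{supp}x)\ge\epsilon$, the miss probability is at most $q_{\epsilon,t}(\alpha)+o(1)$ for the likelihood test. For the conditional test it is at most $\tilde q_{\epsilon,t}(\alpha)+o(1)$, where*

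$$\tilde q_{\epsilon,t}(\alpha)=(1-\alpha)\,\mathbb E\big[(1+\alpha(e^U-1))^{-\epsilon}\big].$$

To apply Theorem 5.1, one only has to solve (1).

- *Symmetric classes.* For the classes of Theorem 3.1, uniform $w$ and $\nu$ give $\epsilon=s/n$. So cliques, submatrices and cyclic intervals with $s$ entries are exactly as hard to detect as arbitrary sets of size $s$.
- *Intervals.* For intervals of length $s$ in $\{1,\dots,n\}$, we have $\epsilon=1/\lfloor n/s\rfloor$. Take $w$ uniform on the multiples of $s$, and $\nu$ uniform on $\lfloor n/s\rfloor$ disjoint intervals.
- *Paths.* Let the locations be the edges of a connected graph, and let $\mathcal C$ consist of the paths between two given vertices. If a minimum cut between them has $c$ edges, Menger's theorem gives $\epsilon=1/c$. Nothing is lost by measuring only the edges of that cut.

The formula simplifies in two limits.

*Corollary 5.4: (a) For fixed $\alpha$ and $\epsilon\to0$, both $q_{\epsilon,t}(\alpha)$ and $\tilde q_{\epsilon,t}(\alpha)$ equal $(1-\alpha)e^{-\epsilon t/2}+O(\sqrt\epsilon)$, uniformly in $t$.*

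*(b) For fixed $\epsilon$ and $t\to\infty$, the minimax risk is*

$$\exp\Big(-(1+o(1))\frac{\epsilon t}{2(1+\epsilon)^2}\Big).$$

By part (a), the conditional test with uniform $w$ is asymptotically optimal for unstructured sparse signals without knowing the sparsity. In this respect it plays the role that Higher Criticism [2] plays for uniform sampling, although it does use $\mu$. Part (b) shows that the exponent in the lower bound of Theorem 3.1 exceeds the true one by the factor $(1+s/n)^2$.

Finally, we return to the model of [4].

*Corollary 5.5: Fix $\alpha,\beta\in(0,1)$ and let $m=n$. Suppose that each entry independently equals a known $\mu=\mu(n)>0$ with probability $n^{-\beta}$, and is zero otherwise. The infimum of the average miss probability over procedures of level $\alpha$ is*

$$(1-\alpha)\exp(-n^{1-\beta}\mu^2/2)+o(1).$$

## VI. Discussion and Conclusions

For minimax detection in this model, all useful knowledge about the supports is contained in the sampling distribution $w$. Once one can sample from $w$, each look requires a constant number of arithmetic operations, and no scan over $\mathcal C$ is needed.

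The optimum is approached as the number of looks grows, and we have not determined the optimum for a fixed number of looks. Theorem 5.2 remains a lower bound in that setting, and also for any alternative that contains $\mathcal X$. The matching upper bound requires known $\mu$, and it does not cover signals with negative entries or with entries in $(0,\mu)$.

## VII. Appendix

Write $\eta=1-\epsilon$. We begin with three lemmata. In the first, the laws under $\Pr$ are classical [15].

*Lemma 7.1: The measure $d\Pr_\epsilon=\Lambda_\epsilon\,d\Pr$ is a probability measure. Under both $\Pr$ and $\Pr_\epsilon$, the variable $U$ has density*

$$\frac{4u\sinh(u/2)}{\sqrt{2\pi t^3}}\,e^{-u^2/(2t)-t/8},\qquad u>0,\tag{5}$$

*which is the density of the norm of a $\mathcal N((t/2,0,0),tI_3)$ vector. For $0\le b\le u$,*

$${\Pr}_\epsilon(M>b\mid U=u)=e^{-\epsilon b}\,\frac{1-e^{b-u}}{1-e^{-u}},\tag{6}$$

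*and the case $\epsilon=0$ gives the law under $\Pr$. The conditional density of $M$ under $\Pr_\epsilon$ is at least $\epsilon$ times (6).*

*Proof:* By (3), under $\Pr$ the variable $U$ has density (5), and $M$ has conditional density $e^{b-u}/(1-e^{-u})$. Multiplying the latter by $e^{-\epsilon b}g(u-b)$ gives

$$e^{-\epsilon b}\,\frac{\epsilon+\eta e^{b-u}}{1-e^{-u}}.$$

This is minus the derivative of (6), so it integrates to one for every $u$. All the claims follow. ∎

Let $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$.

*Lemma 7.2: Let $0<a\le\epsilon<1$ and $p,\zeta\in(0,1)$. If $\mathrm{kl}(a,p)\le\mathrm{kl}(\epsilon,\epsilon+\eta\zeta)$, then $|a+(p-a)/\zeta|\le1$.*

*Proof:* Since $\partial_b\mathrm{kl}(a,b)=(b-a)/(b(1-b))$,

$$\mathrm{kl}(a,a+(1-a)\zeta)=\int_0^\zeta\frac{(1-a)u\,du}{(a+(1-a)u)(1-u)}.\tag{7}$$

This is nonincreasing in $a$, so the hypothesis forces $p\le a+(1-a)\zeta$. If $p<a-\zeta$, then

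$$\mathrm{kl}(a,p)>\int_0^\zeta\frac{u\,du}{(a-u)(1-a+u)}\ge\int_0^\zeta\frac{u\,du}{\epsilon(1-u)}\ge\mathrm{kl}(\epsilon,\epsilon+\eta\zeta),$$

where the last step uses (7) with $a=\epsilon$. This contradicts the hypothesis. Hence $-1\le(p-a)/\zeta\le1-a$. ∎

Let $\mathcal H=\partial_\tau-\frac12(\partial_r^2-\partial_r)$. We use the following form of the parabolic minimum principle.

*Lemma 7.3: Let $u(r,\tau)$ be continuous on $[0,\infty)\times[0,t]$ and smooth for $r,\tau>0$, with $|u|\le Ce^{Cr}$. Suppose that $\mathcal Hu+c(r)u\ge0$ for $r,\tau>0$, where $c\ge0$ may be unbounded. If $u\ge0$ on $\{r=0\}$ and on $\{\tau=0\}$, then $u\ge0$.*

*Proof:* For $\gamma>0$ and $C'>C$, let $\tilde u=u+\gamma e^{C'r+C'^2\tau}$. Then $\mathcal H\tilde u+c\tilde u>0$. If $\tilde u$ took a negative value, it would attain a negative minimum at a point with $r,\tau>0$. At that point $\tilde u_\tau\le0$, $\tilde u_r=0$ and $\tilde u_{rr}\ge0$, which is a contradiction. Now let $\gamma\to0$. ∎

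### A. Proof of Theorem 5.2

Let $f\ge0$ be smooth and convex on $(0,\infty)$, with $f''$ compactly supported. We will show that the likelihood ratio $L_t$ produced by any strategy satisfies

$$\mathbb E_0f(L_t)\le\mathbb Ef(\Lambda_\epsilon),\tag{8}$$

where $\mathbb E_0$ is expectation under $x=0$. Assume $\epsilon<1$ until Step 5.

**Step 1: The candidate value function.** Let $\mathcal D=\partial_r-\epsilon\partial_z$. For $(r,z)\in\mathbb R^2$ put

$$F^0(r,z)=\epsilon\eta e^z(e^r-1)f'\big(e^zg(|r|)\big),$$

$$V^0(r,z)=f(e^{z+\epsilon r})+\int_0^rF^0(\rho,z+\epsilon(r-\rho))\,d\rho.$$

Then $\mathcal DV^0=F^0$ and $V^0(0,z)=f(e^z)$. On $r\ge0$ the function $f(e^zg(r))$ solves the same transport problem, so it equals $V^0$ there.

Because $e^r-1$ vanishes at $r=0$, the function $F^0$ and all its $z$-derivatives are $C^1$. Hence $V^0$ and all its $z$-derivatives are $C^2$. The derivatives concerned grow at most exponentially in $|r|+|z|$. Define

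$$V(r,z,\tau)=\mathbb EV^0(r+W_\tau,z),\qquad F=\mathcal DV=\mathbb EF^0(r+W_\tau,z).$$

For $\tau>0$, $V$ is smooth and $\mathcal HV=0$. Its derivatives in $(r,z)$ of order at most two are continuous up to $\tau=0$ and grow at most exponentially.

The density of $W_\tau$ is $e^{-r/2}$ times an even function, and $e^{-r/2}F^0(r,z)$ is odd in $r$. Therefore

$$F(0,z,\tau)=0.\tag{9}$$

For $r\ge0$, let $M^r_s=\max\{0,-\min_{u\le s}(r+W_u)\}$ and $R^r_s=r+W_s+M^r_s$. Apply Itô's formula to $V(R^r_s,z-\epsilon M^r_s,\tau-s)$. The term in $dM^r_s$ vanishes by (9), so

$$V(r,z,\tau)=\mathbb Ef\big(e^{z-\epsilon M^r_\tau}g(R^r_\tau)\big)\ge0\qquad(r\ge0).\tag{10}$$

In particular, $V(0,0,t)=\mathbb Ef(\Lambda_\epsilon)$.

**Step 2: Inequalities between its derivatives.** For $r>0$ write

$$L=e^zg(r),\qquad\bar p=\frac{\epsilon e^r}{g(r)},\qquad\delta=\bar p-\epsilon,\qquad\kappa=\frac{e^r}{e^r-1}.$$

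Then $L\delta=\epsilon\eta e^z(e^r-1)$ and $\bar p/\delta=\kappa/\eta$. Define

$$A=V_{rr}-V_r,\qquad J=\frac{\kappa F}\eta-V_r,\qquad P=F_r-\kappa F,\qquad Q=F_z-F.$$

*Lemma 7.4: For $r>0$ and $0\le\tau\le t$,*

$$0\le P\le Q,\qquad J\ge0,\qquad A\ge\frac J2+\frac P\eta.$$

*Proof:* Fix $z$. By (9), $\kappa F$ extends continuously to $r=0$, with value $F_r$. So all four functions are continuous for $r,\tau\ge0$.

*Interior.* Let $c=-\kappa'=\kappa(\kappa-1)>0$. Since $\kappa''-\kappa'=-2\kappa\kappa'$,

$$\mathcal H(\kappa F)=-\kappa'F_r-\tfrac12(\kappa''-\kappa')F=cP.$$

Every derivative of $V$ is annihilated by $\mathcal H$. Hence

$$\mathcal HP=-cP,\quad\mathcal H(Q-P)=cP,\quad\mathcal HJ=\frac{cP}\eta,\quad\mathcal H\Big(A-\frac J2-\frac P\eta\Big)=\frac{cP}{2\eta}.\tag{11}$$

*Initial values.* At $\tau=0$ we have $V=f(L)$ and $F=L\delta f'(L)$. Thus

$$P=\delta\bar pL^2f''(L),\qquad Q=\delta L^2f''(L),\qquad J=0,\qquad A=\bar p^2L^2f''(L).$$

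The claimed inequalities hold because $\bar p\le1$ and $\delta/\eta=\bar p/\kappa\le\bar p$.

*Boundary values.* Let $r=0$ and $\tau>0$. By (9), $P=Q=0$, so it remains to show $0\le J\le2A$. Put $y=e^z$. In this part $U$, $M$ and $\Lambda_\epsilon$ are taken at horizon $\tau$, and $\mathbb E_\epsilon$ denotes expectation under $\Pr_\epsilon$.

Differentiating the Gaussian density, and using (9) and (5), gives

$$F_r=\tau^{-1}\mathbb E[W_\tau F^0(W_\tau,z)]=\epsilon\eta y\,\mathbb Ef'(yg(U)).$$

By (10),

$$V_z=y\,\mathbb E_\epsilon f'(y\Lambda_\epsilon),\qquad T:=V_{zz}-V_z=y^2\,\mathbb E_\epsilon[\Lambda_\epsilon f''(y\Lambda_\epsilon)].$$

By (9), $V_r=\epsilon V_z$. Since $U$ has the same law under $\Pr$ and $\Pr_\epsilon$,

$$J=F_r/\eta-\epsilon V_z=\epsilon y\,\mathbb E_\epsilon\big[f'(yg(U))-f'(y\Lambda_\epsilon)\big].$$

Given $U$, put $h(b)=e^{-\epsilon b}g(U-b)$. Then $h(0)=g(U)$, $h(M)=\Lambda_\epsilon$, and $0\le-h'\le(1+\epsilon)h$. Therefore

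$$J=y^2\,\mathbb E\int_0^Uf''(yh(b))\,(-h'(b))\;\epsilon{\Pr}_\epsilon(M>b\mid U)\,db.$$

The last assertion of Lemma 7.1 now gives $0\le J\le(1+\epsilon)T$.

Differentiating (9) in $z$ gives $V_{rz}=\epsilon V_{zz}$, so $V_{rr}=F_r+\epsilon^2V_{zz}$. Substituting $F_r=\eta(J+\epsilon V_z)$, we obtain

$$A=\eta J+\epsilon^2T\ge\Big(\eta+\frac{\epsilon^2}{1+\epsilon}\Big)J=\frac J{1+\epsilon}\ge\frac J2.$$

*Conclusion.* Lemma 7.3 and the first identity in (11) give $P\ge0$. The other three right-hand sides in (11) are then nonnegative, and Lemma 7.3 gives the remaining inequalities. ∎

**Step 3: The two-dimensional control problem.** Put $v=r+z/\epsilon$. Then

$$\log L-\epsilon v=\log g(r)-\epsilon r=\mathrm{kl}(\epsilon,\bar p).\tag{12}$$

As a function of $r\ge0$, this increases from $0$ to $\infty$, with derivative $\delta$. So $(r,z)\mapsto(L,v)$ is a diffeomorphism from $\{r>0\}$ onto $\{\log L>\epsilon v\}$. Let $G(L,v,\tau)$ denote $V$ in these coordinates.

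*Lemma 7.5: Let $\tau>0$ and $\log L>\epsilon v$. Suppose that either $a=p=0$, or $0<a\le\epsilon$ and $\mathrm{kl}(a,p)\le\log L-\epsilon v$. Then, with $\lambda=a/\epsilon$,*

$$L^2p^2G_{LL}+2\lambda Lp\,G_{Lv}+\lambda^2G_{vv}-\lambda G_v\le2G_\tau.\tag{13}$$

*Proof:* By the chain rule, $\partial_r=L\bar p\,\partial_L+\partial_v$ and $\mathcal D=L\delta\,\partial_L$. Hence $G_L=F/(L\delta)$ and $G_v=-J$. Also $2G_\tau=A$.

Using $\partial_r(L\bar p)=L\bar p$, $\partial_r\log(L\delta)=\kappa$ and $\partial_z\log(L\delta)=1$, we find

$$\begin{aligned}
L^2\bar p^2G_{LL}+2L\bar p\,G_{Lv}+G_{vv}&=A-J,\\
L\delta\,(L\bar p\,G_{LL}+G_{Lv})&=L\delta\,\partial_rG_L=P,\\
(L\delta)^2G_{LL}&=L\delta\,\mathcal DG_L=P-\epsilon Q.
\end{aligned}$$

Define $\theta$ by $p=\lambda\bar p+\theta\delta$. The left side of (13) equals

$$\lambda^2A+\lambda(1-\lambda)J+2\lambda\theta P+\theta^2(P-\epsilon Q).$$

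Since $Q\ge P$, this is at most

$$\lambda^2A+\lambda(1-\lambda)J+\big((\lambda+\eta\theta)^2-\lambda^2\big)\frac P\eta.$$

With $\zeta=\delta/\eta$ we have $\bar p=\epsilon+\eta\zeta$ and $\lambda+\eta\theta=a+(p-a)/\zeta$. By (12) and Lemma 7.2, $(\lambda+\eta\theta)^2\le1$. This also holds when $a=p=0$. Moreover $\lambda(1-\lambda)\le(1-\lambda^2)/2$. By Lemma 7.4, the last display is therefore at most

$$\lambda^2A+(1-\lambda^2)\Big(\frac J2+\frac P\eta\Big)\le A.\qquad∎$$

**Step 4: Comparison with an arbitrary strategy.** We realize the strategy in continuous time. Under the null measure, let $X$ be a standard Brownian motion independent of the external randomness.

Go through the looks in order, and through the locations within each look. Assign to location $i$ of look $j$ the next time interval of length $\mu^2(\phi_i^{(j)})^2$. Let $Y_i^{(j)}$ be the increment of $X$ over that interval, divided by the square root of its length. For an interval of length zero, use an independent standard Gaussian variable. By (2), the total length is at most $t$. Assign any remaining time to location 1.

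The location $I_s$ in use at time $s$ is predictable. Put

$$\ell_s(S)=\exp\int_0^s\mathbf 1\{I_u\in S\}\,(dX_u-du/2).$$

By Girsanov's theorem, under the measure with density $\ell_t(S)$ the looks have exactly the law (2) with $x=\mu\mathbf 1_S$.

Fix $\gamma>0$ and define

$$L_s=\sum_S\nu(S)\ell_s(S),\qquad\epsilon v_s=\sum_S\nu(S)\log\ell_s(S)-\gamma.$$

Let $\nu_s=\nu\ell_s/L_s$ be the posterior. Let $a_s$ and $p_s$ be the probabilities of $\{S:I_s\in S\}$ under $\nu$ and $\nu_s$, respectively. Then $a_s\le\epsilon$, and $a_s=0$ implies $p_s=0$. The dynamics are

$$dL_s=L_sp_s\,dX_s,\qquad dv_s=\frac{a_s}\epsilon\,(dX_s-ds/2).$$

As in [8, Lemma 5], the gap between the two processes is a divergence. The data processing inequality then gives

$$\log L_s-\epsilon v_s=\gamma+\mathrm{KL}(\nu\|\nu_s)\ge\gamma+\mathrm{kl}(a_s,p_s).$$

So $(L_s,v_s)$ stays in the open set where $G$ is smooth, and Lemma 7.5 applies at all times $s<t$. By Itô's formula, $G(L_s,v_s,t-s)$ is a local supermartingale on $[0,t)$. It is nonnegative by (10), and it tends to $f(L_t)$ as $s\uparrow t$. Fatou's lemma gives

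$$\mathbb E_0f(L_t)\le G(1,-\gamma/\epsilon,t).$$

As $\gamma\to0$, the corresponding point $(r,z)$ tends to $(0,0)$. The right side therefore tends to $V(0,0,t)$, which proves (8).

**Step 5: Conclusion.** If $\epsilon=1$, then $\Lambda_1=e^{W_t}$. In that case take $G(L,\tau)=\mathbb Ef(Le^{W_\tau})$. It is convex in $L$ and satisfies $2G_\tau=L^2G_{LL}\ge L^2p^2G_{LL}$, so the same supermartingale argument gives (8).

By mollification, $(L-K)^+$ is a uniform limit of admissible functions $f$, for every $K>0$. Thus (8) holds for it too. Any test $\psi$, with values in $[0,1]$, therefore has average power

$$\mathbb E_0[\psi L_t]\le K\,\mathbb E_0\psi+\mathbb E_0(L_t-K)^+\le K\,\mathbb E_0\psi+\mathbb E(\Lambda_\epsilon-K)^+.\tag{14}$$

If $\mathbb E_0\psi\le\alpha$ and $K=K_\alpha$, the right side is at most $\mathbb E[\Lambda_\epsilon\mathbf 1\{\Lambda_\epsilon>K_\alpha\}]=1-q_{\epsilon,t}(\alpha)$. ∎

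### B. Proof of Theorem 5.3

The recursion in Algorithm 1 gives

$$R_k=\max_{0\le j\le k}\sum_{j<l\le k}\xi_l,\qquad M_k=-\min_{0\le j\le k}\sum_{l\le j}\xi_l.\tag{15}$$

Under $x=0$ we may take $\xi_j=W_{j\Delta}-W_{(j-1)\Delta}$. Then $(R_k,M_k)\to(R,M)$ almost surely. By Lemma 7.1, $(e^M-1)/(e^U-1)$ is uniform on $(0,1)$. So both false-alarm probabilities tend to $\alpha$.

Next consider a *reference run*, in which each fresh draw has amplitude $\mu$ with probability $\epsilon$ and amplitude zero otherwise. The sequence $(\xi_j)$ determines its own division into visits. Let $\sigma_1,\sigma_2,\dots$ be the sums of the $\xi_j$ over these visits. Given the draws, the density of $(\xi_j)$ relative to the null is the product of $e^{\sigma_l}$ over the visits with amplitude $\mu$. Averaging over the independent draws gives the density $\prod_lg(\sigma_l)$.

For completed visits the $\sigma_l$ are nonpositive and sum to $-M_k$. Each is at most $\max_j|\xi_j|$ in absolute value, and this maximum tends to zero. An unfinished visit has sum $R_k$, and if there is none then $g(R_k)=1$. Since $\log g(\sigma)=\epsilon\sigma+O(\sigma^2)$, the density converges to $\Lambda_\epsilon$ almost surely under the null. As $\mathbb E\Lambda_\epsilon=1$, Scheffé's lemma gives convergence in $L^1$.

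The miss probabilities of the reference run therefore converge to their values under $\Pr_\epsilon$. For the likelihood test this value is (4). For the conditional test, (6) with $e^b=1+\alpha(e^u-1)$ gives $\tilde q_{\epsilon,t}(\alpha)$.

It remains to compare a general $x$ with the reference run. Mark quantities in the run on $x$ with primes, and call a run *active* when its current amplitude is nonzero. Use the same noise in both runs. When both draw at the same look, couple the draws so that the run on $x$ is active whenever the reference run is. This is possible because $w(\operatorname{supp}x)\ge\epsilon$. Make all other draws independently.

We claim that just before every measurement, $R'\ge R$ and one of the following holds:

- the run on $x$ is active, or
- both runs are inactive and $R'=R$.

This is true initially. If it is true at look $j$, then $\xi_j'\ge\xi_j$, so $R_j'\ge R_j$. If $R_j'=0$, both runs draw and the coupling restores the claim. If $R_j'>0$, the run on $x$ keeps its location. Either it is active, or $R_j=R_j'>0$ and the reference run also stays inactive. This proves the claim.

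Thus $\xi_j'\ge\xi_j$ for all $j$, and (15) gives $R_k'\ge R_k$ and $M_k'\le M_k$. Both rejection regions are preserved when $R_k$ increases or $M_k$ decreases. So for every $k$, the miss probability at $x$ is at most that of the reference run. ∎

### C. Proof of Theorem 5.1

Choose $\nu$ and $w$ optimal in (1). Theorem 5.2 with this $\nu$ gives the lower bound on the miss probability over $\mathcal X$, and hence over $\mathcal X^+$. Taking $K=1$ in (14) bounds the risk below by $1-\mathbb E(\Lambda_\epsilon-1)^+=\mathbb E\min\{1,\Lambda_\epsilon\}$.

Every $x\in\mathcal X^+$ has $w(\operatorname{supp}x)\ge\epsilon$. Apply Theorem 5.3 with some $\alpha'<\alpha$. For large $k$ the likelihood test has level $\alpha$, and its worst-case miss probability is at most $q_{\epsilon,t}(\alpha')+o(1)$. The function $q_{\epsilon,t}$ is continuous, so letting $\alpha'\uparrow\alpha$ gives the upper bound. Using the threshold $K=1$ gives the upper bound on the risk. ∎

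### D. Proofs of the Corollaries

*Corollary 5.4(a).* By Lemma 7.1 we may arrange that $|U-t/2|\le\sqrt t\,\chi$, where $\chi$ is the norm of a standard Gaussian vector in $\mathbb R^3$. Put $D=|e^{-\epsilon U}-e^{-\epsilon t/2}|$.

If $\chi\le\sqrt t/4$, then $U\ge t/4$ and $D\le\epsilon\sqrt t\,\chi e^{-\epsilon t/4}\le\sqrt\epsilon\,\chi$. Otherwise $D\le\epsilon\sqrt t\,\chi\le4\epsilon\chi^2$. Thus $\mathbb ED\le\sqrt{3\epsilon}+12\epsilon$.

The Neyman–Pearson lemma gives $q_{\epsilon,t}\le\tilde q_{\epsilon,t}$. Since $\Lambda_\epsilon\ge e^{-\epsilon U}$ and $1+\alpha(e^U-1)\ge\alpha e^U$,

$$(1-\alpha)e^{-\epsilon t/2}-\mathbb ED\le q_{\epsilon,t}(\alpha)\le\tilde q_{\epsilon,t}(\alpha)\le(1-\alpha)\alpha^{-\epsilon}\big(e^{-\epsilon t/2}+\mathbb ED\big).\qquad∎$$

*Corollary 5.4(b).* We have $\epsilon e^{R-\epsilon M}\le\Lambda_\epsilon\le e^{R-\epsilon M}$. Substitute $r+b=tu$ and $b=t\sigma$ in (3). By Laplace's method, the decay exponent of $\mathbb E\min\{1,\Lambda_\epsilon\}$ is

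$$\min_{0\le\sigma\le u}\Big\{\frac{u^2}2+\frac u2-\sigma+\frac18+\big((1+\epsilon)\sigma-u\big)^+\Big\}.$$

For fixed $u$ the minimum is at $\sigma=u/(1+\epsilon)$. Minimizing over $u$ then gives

$$\frac18-\frac{(1-\epsilon)^2}{8(1+\epsilon)^2}=\frac\epsilon{2(1+\epsilon)^2}.\qquad∎$$

*Corollary 5.5.* The lower bound follows from Theorem 5.2 with $\epsilon=n^{-\beta}$ and Corollary 5.4(a).

For the upper bound, Chebyshev's inequality gives integers $s\sim n^{1-\beta}$ such that the support has at least $s$ elements with probability tending to one. Apply Theorem 5.1 to $\mathcal X^+$ for the class of all sets of size $s$, and then Corollary 5.4(a). The resulting miss probability is $(1-\alpha)e^{-s\mu^2/2}+o(1)$. Since $s\sim n^{1-\beta}$, this differs from the stated value by $o(1)$, uniformly in $\mu$. ∎
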